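# Stochastic Integer Programming: A Short Proof of the Limit Theorem for the Objectives

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Eichhorn and Römisch that the integrands of a two-stage mixed-integer linear stochastic program form a Donsker class. As in their theorem, the recourse costs and the rational recourse matrices are fixed, the remaining data depend affinely on a bounded random vector, the first-stage set is compact, and relatively complete recourse and dual feasibility hold. Rounding down the continuous recourse variables describes the second-stage value by finitely many translates of one polyhedron. One application of the central limit theorem for VC classes then finishes the proof. No structure or stability theorem for mixed-integer programs is used.

*Key words:* stochastic programming; mixed-integer recourse; sample average approximation; Donsker class; VC class

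*MSC2020 subject classification:* Primary: 90C15; secondary: 90C11, 60F17

## 1. Introduction.

The distribution $P$ in a stochastic program is often accessible only through a sample, and is then replaced by the empirical measure $P_n$. To assess the resulting error, one needs the asymptotic distribution of the empirical objective, uniformly in the decision. Integer variables in the second stage make this harder, since they cause the integrands to jump.

For mixed-integer recourse, Schultz [14] obtained convergence rates, and Pflug et al. [10] proved a uniform law of large numbers. The uniform central limit theorem is the main result of Eichhorn and Römisch [3, Theorem 3.1]. They bound the integrands by a stability theorem of Blair and Jeroslow [2]. From Römisch [12, Lemma 33] they take a partition into half-open polyhedra on which the second-stage value is Lipschitz continuous. They extend the Lipschitz pieces and treat them by bracketing, treat the indicators of the cells by Vapnik–Chervonenkis (VC) theory, and combine the two by a permanence theorem for sums and products of Donsker classes.

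Later work has widened the class of integrands. Krätschmer [6, 7] proves limit theorems and entropy bounds that cover piecewise linear and piecewise Hölder integrands. The piecewise representation is a hypothesis there, and for mixed-integer programs it is taken from [3]. Nguyen et al. [9] apply the central limit theorem for VC classes to integrands that are definable in an o-minimal structure. To use their result here, one would first have to eliminate the unbounded integer variables.

In this paper, that elimination is done by rounding. If the continuous variables of a feasible second-stage solution are rounded down, its right-hand side moves a bounded distance to a point of a fixed lattice. Only finitely many lattice points can be reached from a bounded set. The resulting formula for the second-stage value lets us treat all integrands as part of a single VC class.

The devices involved are classical. The separation of integer and fractional parts is familiar from Gordan's lemma and from the theorems of Meyer [8] and of Jeroslow and Lowe [5]. Blair [1] gives a finer, global representation of the value function by lattice points and linear corrections. Bounding a VC index by counting cells in the parameter space is standard; see Goldberg and Jerrum [4]. The idea of enlarging a class to make it pointwise measurable appears in [3] for indicators of polyhedra. Our contribution is the short proof obtained by combining these devices.

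In §2 we fix the model and state the two textbook results that we use. The whole proof is in §3. In §4 we recover the limit theorem for the optimal values, and §5 contains an example.

## 2. Framework.

Let $P$ be a probability distribution on a bounded Borel set $\Xi\subset\mathbb R^k$, and let $X\subset\mathbb R^m$ be nonempty and compact. (In [3], $\Xi$ is also assumed to be polyhedral.) Let $c\in\mathbb R^m$, and let $h\colon\Xi\to\mathbb R^r$ and $T\colon\Xi\to\mathbb R^{r\times m}$ be affine. The stochastic program is to minimize $Pf_x:=\int_\Xi f_x\,dP$ over $x\in X$, where

$$
f_x(\xi):=c'x+\phi(t_x(\xi)),\qquad t_x(\xi):=h(\xi)-T(\xi)x, \tag{1}
$$

$$
\phi(t):=\inf\{q'y+\bar q'\bar y\colon\ Wy+\overline W\bar y=t,\ y\in\mathbb Z_+^{\widehat m},\ \bar y\in\mathbb R_+^{\overline m}\}. \tag{2}
$$

The vectors $q,\bar q$ are real and the matrices $W,\overline W$ are rational. We write $\operatorname{dom}\phi$ for the set of all $t$ for which (2) is feasible, and we assume

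(i) *relatively complete recourse:* the bounded set $\mathcal T:=\{t_x(\xi)\colon x\in X,\ \xi\in\Xi\}$ lies in $\operatorname{dom}\phi$;

(ii) *dual feasibility:* some $u\in\mathbb R^r$ satisfies $W'u\le q$ and $\overline W'u\le\bar q$.

By (ii), every feasible point of (2) costs at least $u't$, so $\phi$ is finite on $\operatorname{dom}\phi$. The infimum is known to be attained there, but we shall not need this.

Let $P_n$ be the empirical measure of $n$ independent observations from $P$. For a uniformly bounded class $\mathcal G$ of measurable functions on $\Xi$, let $\ell^\infty(\mathcal G)$ be the space of bounded real functions on $\mathcal G$ with the supremum norm. The class is *$P$-Donsker* if $\sqrt n(P_n-P)\rightsquigarrow G_P$ in $\ell^\infty(\mathcal G)$, where $G_P$ is a *$P$-Brownian bridge*, i.e., a tight, Borel measurable, centered Gaussian element with covariance $Pfg-Pf\,Pg$. Weak convergence $\rightsquigarrow$ is defined through outer expectations, as in van der Vaart and Wellner [15].

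Our first tool is Fourier–Motzkin elimination: *a coordinate projection of a polyhedron is a polyhedron* (Schrijver [13, §12.2]). The second is the central limit theorem for VC classes, which goes back to Dudley and to Pollard [11]. It is also one of the tools of [3].

**Proposition 2.1** ([15, Theorems 2.5.2 and 2.6.7, Example 2.3.4]). *A class $\mathcal G$ of measurable real functions on a measurable space $\Xi$ is $P$-Donsker for every $P$ if it is*

(a) *uniformly bounded;*

(b) *a VC class: for some $\nu$, the subgraphs $\{(\xi,s)\colon s<g(\xi)\}$, $g\in\mathcal G$, cut fewer than $2^\nu$ subsets out of any $\nu$ points of $\Xi\times\mathbb R$; and*

(c) *pointwise measurable: every member is the pointwise limit of a sequence from one fixed countable subclass.*

## 3. Limit theorem for the objectives.

Let $C:=[0,1]^{\overline m}$, and let $\|\cdot\|$ be the maximum norm. The following lemma is all that we need to know about the second stage.

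**Lemma 3.1.** *Under the assumptions of §2, there is a finite set $A\subset\operatorname{dom}\phi$ such that*

$$
\phi(t)=\min\{\phi(a)+\bar q'\theta\colon\ (a,\theta)\in A\times C,\ a+\overline W\theta=t\}\qquad(t\in\mathcal T). \tag{3}
$$

**Proof.** Let $d$ be a common denominator of the entries of $W$ and $\overline W$, and put

$$
A:=d^{-1}\mathbb Z^r\cap(\mathcal T-\overline WC)\cap\operatorname{dom}\phi .
$$

This is a bounded subset of a lattice, hence finite.

Let $t=a+\overline W\theta$ with $(a,\theta)\in A\times C$. Adding $\theta$ to the continuous part of any feasible point for $a$ gives a feasible point for $t$. Thus $\phi(t)\le\phi(a)+\bar q'\theta$.

Conversely, let $(y,\bar y)$ be feasible for $t\in\mathcal T$. Round componentwise, and put $a:=Wy+\overline W\lfloor\bar y\rfloor$ and $\theta:=\bar y-\lfloor\bar y\rfloor$. Then $a+\overline W\theta=t$, $(a,\theta)\in A\times C$, and

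$$
q'y+\bar q'\bar y=(q'y+\bar q'\lfloor\bar y\rfloor)+\bar q'\theta\ \ge\ \phi(a)+\bar q'\theta .
$$

This proves (3). The minimum is attained because $A$ is finite and $C$ is compact. $\square$

**Theorem 3.1** (Eichhorn and Römisch [3]). *Under the assumptions of §2, the class $\mathcal F:=\{f_x\colon x\in X\}$ is uniformly bounded and $P$-Donsker. That is,*

$$
\sqrt n(P_n-P)\rightsquigarrow G_P\quad\text{in }\ell^\infty(\mathcal F)
$$

*with a $P$-Brownian bridge $G_P$.*

**Proof.** For the sake of condition (c), we allow a tolerance $\delta\ge0$ in the constraint of (3). For $t\in\mathcal T$ and $x\in X$, put

$$
\begin{aligned}
\phi_\delta(t)&:=\min\{\phi(a)+\bar q'\theta\colon\ (a,\theta)\in A\times C,\ \|t-a-\overline W\theta\|\le\delta\},\\
g_{x,\delta}(\xi)&:=c'x+\phi_\delta(t_x(\xi)).
\end{aligned}
$$

By Lemma 3.1, the minimum is taken over a nonempty compact set, and $g_{x,0}=f_x$. Hence $\mathcal G:=\{g_{x,\delta}\colon x\in X,\ \delta\ge0\}$ contains $\mathcal F$. Restriction from $\ell^\infty(\mathcal G)$ to $\ell^\infty(\mathcal F)$ is continuous and maps a $P$-Brownian bridge to a $P$-Brownian bridge. So it suffices to check the hypotheses of Proposition 2.1 for $\mathcal G$.

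(a) *Boundedness.* The function $c'x+\phi(a)+\bar q'\theta$ is bounded on $X\times A\times C$, and every $g_{x,\delta}(\xi)$ is one of its values.

(b) *VC property.* The set

$$
Z:=\{(t,\delta,s)\in\mathbb R^{r+2}\colon\ \|t-\overline W\theta\|\le\delta\ \text{ and }\ \bar q'\theta\le s\ \text{ for some }\theta\in C\}
$$

is a projection of a polyhedron, so it is given by finitely many linear inequalities, say $N$. By definition,

$$
g_{x,\delta}(\xi)\le s\iff\bigl(t_x(\xi)-a,\ \delta,\ s-c'x-\phi(a)\bigr)\in Z\ \text{ for some }a\in A. \tag{4}
$$

In particular, each $g_{x,\delta}$ is measurable. Now fix $\nu$ points $(\xi,s)$. By (4), which of them lie in the subgraph of $g_{x,\delta}$ is decided by $M:=\nu N\,\#A$ linear inequalities in $(x,\delta)\in\mathbb R^{m+1}$. These have at most $(M+1)^{m+1}$ patterns of truth values,¹ which is less than $2^\nu$ for large $\nu$.

(c) *Pointwise measurability.* The nonincreasing function $\delta\mapsto\phi_\delta(t)$ is right-continuous. Indeed, minimizers for tolerances decreasing to $\delta$ have a cluster point in $A\times C$, and this point is feasible for the tolerance $\delta$.

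Let $X_0$ be a countable dense subset of $X$, and let $x\in X$ and $\delta\ge0$. Since $T$ is bounded, there are $x_j\in X_0$ with $x_j\to x$ and $\|t_{x_j}(\xi)-t_x(\xi)\|\le1/j$ for all $\xi$. Choose rational numbers $\delta_j\in[\delta+1/j,\ \delta+2/j]$. The triangle inequality gives

$$
\phi_{\delta+3/j}(t_x(\xi))\ \le\ \phi_{\delta_j}(t_{x_j}(\xi))\ \le\ \phi_\delta(t_x(\xi)).
$$

Thus $g_{x_j,\delta_j}\to g_{x,\delta}$ pointwise, and the countable subclass indexed by $X_0\times\mathbb Q_+$ is as required. $\square$

¹ This is the usual count for hyperplane arrangements. Let $\pi(M,p)$ be the largest number of truth patterns of $M$ linear inequalities on $\mathbb R^p$, so that $\pi(0,p)=\pi(M,0)=1$. The first $M-1$ inequalities divide the space into convex cells, and a cell split by the last inequality meets its boundary hyperplane. By induction, $\pi(M,p)\le\pi(M-1,p)+\pi(M-1,p-1)\le M^p+M^{p-1}\le(M+1)^p$.

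**Remark 3.1.** The proof uses neither the closedness of $X$ nor the affine dependence on $\xi$. Under (i) and (ii), with $W$ and $\overline W$ rational, it applies unchanged to any nonempty bounded $X$ and to bounded measurable $h$ and $T$ on any probability space.

## 4. Limit theorem for the optimal values.

Let $v(Q):=\inf\{Qf\colon f\in\mathcal F\}$. For completeness, we deduce [3, Corollary 4.1]. The argument is the delta method written out, and the formula for the limit is attributed in [3] to Lachout. For $z\in\ell^\infty(\mathcal F)$ and $\varepsilon>0$, put

$$
I_\varepsilon(z):=\inf\{z(f)\colon f\in\mathcal F,\ Pf\le v(P)+\varepsilon\},\qquad \Psi(z):=\lim_{\varepsilon\downarrow0}I_\varepsilon(z).
$$

The limit exists because $I_\varepsilon(z)$ is monotone and bounded in $\varepsilon$.

**Corollary 4.1.** *Under the assumptions of §2, $\sqrt n\,(v(P_n)-v(P))\rightsquigarrow\Psi(G_P)$.*

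**Proof.** The left-hand side equals $\Psi_n(\sqrt n(P_n-P))$, where

$$
\Psi_n(z):=\inf_{f\in\mathcal F}\{\sqrt n\,(Pf-v(P))+z(f)\}.
$$

If $\sqrt n\,\varepsilon\ge2\sup_f|z(f)|$, then

$$
I_\varepsilon(z)\le\Psi_n(z)\le I_{1/n}(z)+n^{-1/2}.
$$

For the first inequality, distinguish whether or not $Pf\le v(P)+\varepsilon$. For the second, restrict the infimum to $Pf\le v(P)+1/n$.

Hence $\Psi_n(z)\to\Psi(z)$. Each $\Psi_n$ is Lipschitz continuous with constant one, so $\Psi_n(z_n)\to\Psi(z)$ whenever $z_n\to z$. By the extended continuous mapping theorem [15, Theorem 1.11.1], this property implies $\Psi_n(Y_n)\rightsquigarrow\Psi(Y)$ whenever $Y_n\rightsquigarrow Y$ with $Y$ tight and Borel measurable. Theorem 3.1 now gives the claim. $\square$

## 5. Example.

Let $m=k\ge2$, let $X$ be the Euclidean unit sphere, and take $\Xi=[-1/k,1/k]^k$, $c=0$, $t_x(\xi)=x'\xi$, and

$$
\phi(t)=\min\{y\colon\ y-\bar y=t,\ y\in\mathbb Z_+,\ \bar y\ge0\}=\max\{0,\lceil t\rceil\}.
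$$

Conditions (i) and (ii) hold, the latter with $u=0$, and $f_x$ is the indicator of $\{\xi\in\Xi\colon x'\xi>0\}$. Thus Theorem 3.1 contains the uniform central limit theorem for half-spaces through the origin. Every proof must therefore supply at least this case of the conclusion of Proposition 2.1.

The example also explains the tolerance $\delta$. Suppose that $f_{x_j}\to f_x$ pointwise, and choose a basis $\eta_1,\dots,\eta_{k-1}\in\Xi$ of the orthogonal complement of $x$. Since $f_x(\pm\eta_i)=0$, for large $j$ we have $x_j'\eta_i=0$ for all $i$, and hence $x_j=\pm x$. So a countable subclass has only countably many pointwise limits in the uncountable class $\mathcal F$. Condition (c) thus fails for $\mathcal F$, although it holds for $\mathcal G$.

## 6. Conclusions.

Under the assumptions of [3], the limit theorem for the objectives follows from the rounding identity (3), Fourier–Motzkin elimination, and one application of the central limit theorem for VC classes. The identity replaces both the Blair–Jeroslow stability theorem and the partition of the value function into Lipschitz pieces. Because the integrands are never cut into pieces, the proof needs no Lipschitz extensions, no bracketing estimate, and no permanence theorem for sums and products.
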